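\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\BT}[1]{\|#1\|^2}
\newcommand{\BF}[1]{\|#1\|_F^2}

\title{On a short convergence proof for the extended randomized
multiple row method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended randomized multiple row method of Wu, Liu, Wang, and Zuo is a
pseudoinverse-free block iteration for linear least-squares problems. In this
paper, we give a short and self-contained proof of its mean-square convergence
theorem. One estimate, read off from a difference of two squares, is applied to
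both halves of the iteration. The resulting bound keeps the original rate and
drops a factor equal to the number of row blocks. A small example shows that the
bound is attained and that an intermediate inequality in the original proof is
false.
\end{abstract}

\section{Introduction}
Problems in tomography and data fitting often lead to a linear system
\begin{equation}\label{eq:system}
Ax=b,\qquad A\in\mathbb{R}^{m\times n},\quad b\in\mathbb{R}^m,
\end{equation}
that has no solution because the data are noisy. One then looks for
$x^\ast=A^\dag b$, the least-squares solution of smallest Euclidean norm, where
$A^\dag$ is the Moore--Penrose pseudoinverse. The vector $b_N=b-Ax^\ast$
satisfies $A^Tb_N=0$. Throughout, $A$ is nonzero and has arbitrary shape and
rank. We write $\Rc(\cdot)$ for the range, $\|\cdot\|$ and $\|\cdot\|_F$ for the
Euclidean and Frobenius norms, $\sigma_{\max}$ and $\sigma_{\min}$ for the largest
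and the smallest \emph{nonzero} singular values, and $[\ell]$ for
$\{1,\dots,\ell\}$.

Strohmer and Vershynin \cite{SV} proved that the randomized Kaczmarz method
converges linearly on consistent systems, and Needell \cite{Needell} bounded its
error on noisy ones. To reach $x^\ast$ itself, Popa \cite{Popa} coupled the row
iteration with a second one that approximates $b_N$. Zouzias and Freris
\cite{ZF} randomized this scheme, Du \cite{Du} tightened their bound, and Du, Si,
and Sun \cite{DSS} gave a block version with a constant step size. Wu, Liu, Wang,
and Zuo \cite{WLWZ} then introduced the extended randomized multiple row (ERMR)
method, whose step size is adaptive, of the kind studied by Necoara
\cite{Necoara} for consistent systems. Their main result
\cite[Theorem 3.1]{WLWZ} is an explicit estimate
\begin{equation}\label{eq:goal}
\bE\big[\BT{x^{(k)}-x^\ast}\big]\le\omega\rho^k .
\end{equation}
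Its proof establishes a separate theorem for the second iteration, splits the
error at an auxiliary iterate, and bounds the two parts one at a time.

The closest later work is by Zeng, Han, Su, and Xie \cite{ZHSX}. They placed ERMR
in a framework with general sketching matrices and relaxation parameters, and
obtained a rate at least as good as $\rho$, with a different constant. More
recently, Dong, Xiao, Yin, and Yin \cite{DXYY} treated a Bregman generalization
with tools from convex analysis.

In this work, we derive \eqref{eq:goal}, with its original hypotheses and
constants, from a single estimate for one block step with an arbitrary
consistent right-hand side. Used with $A^T$ it controls the second iteration, and
used with $A$ it controls the first. Nothing beyond the singular value
decomposition is assumed. The estimate is proved in Section~\ref{sec:prep}. In
Section~\ref{sec:ermr}, we deduce \eqref{eq:goal} and compare the argument with
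earlier ones. Section~\ref{sec:ex} gives two examples, on which the proof does not
depend, and Section~\ref{sec:concl} concludes.

\section{Preparation}\label{sec:prep}
Let the rows of a nonzero matrix $M$ be partitioned into blocks $M_i$, and let
$d\in\Rc(M)$ be partitioned accordingly into subvectors $d_i$. A zero block has
$d_i=0$ and is never drawn below, so we let $i$ run over the nonzero blocks only.
The randomized multiple row (RMR) step of \cite{WLWZ} reads as follows.

\begin{algo}[one RMR step for $Mv=d$]\label{alg:rmr}
Given $v$, draw $i$ with probability $p_i=\BF{M_i}/\BF{M}$ and return
\[
v^+=v+\alpha_iM_i^Tr_i,\qquad\text{where}\quad
r_i=d_i-M_iv,\quad \alpha_i=\frac{\BT{r_i}}{\BT{M_i^Tr_i}}.
\]
If $r_i=0$, then $v^+=v$ for every step size, and we put
$\alpha_i=\sigma_{\max}^{-2}(M_i)$.
\end{algo}

With the partitioned matrix $M$ we associate the constants
\[
\beta^M_{\min}=\min_i\frac{\sigma_{\min}^2(M_i)}{\BF{M_i}},\qquad
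\beta^M_{\max}=\max_i\frac{\sigma_{\max}^2(M_i)}{\BF{M_i}},\qquad
\rho_M=1-\frac{\sigma_{\min}^2(M)}{\beta^M_{\max}\BF{M}}.
\]

\begin{theorem}\label{thm:step}
For any $v\in\Rc(M^T)$ and $d\in\Rc(M)$, Algorithm~\ref{alg:rmr} is well defined,
$v^+\in\Rc(M^T)$, and
\begin{equation}\label{eq:step}
\bE\big[\BT{v^+}\big]\le\rho_M\BT{v}+\frac{\BT{d}}{\beta^M_{\min}\BF{M}}.
\end{equation}
\end{theorem}

\begin{proof}
Since $r_i\in\Rc(M_i)$, the standard singular value bounds (Lemma~\ref{lem:svd}
in the Appendix) show that $\alpha_i$ is defined and lies between
$\sigma_{\max}^{-2}(M_i)$ and $\sigma_{\min}^{-2}(M_i)$. Hence
\begin{equation}\label{eq:alpha}
\frac{1}{\beta^M_{\max}\BF{M}}\le p_i\alpha_i\le\frac{1}{\beta^M_{\min}\BF{M}}.
\end{equation}
The increment $\alpha_iM_i^Tr_i$ lies in $\Rc(M^T)$. Because
$\alpha_i\BT{M_i^Tr_i}=\BT{r_i}$ and $r_i=d_i-M_iv$,
\begin{equation}\label{eq:squares}
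\BT{v^+}-\BT{v}=\alpha_i\,r_i^T(2M_iv+r_i)
=\alpha_i\big(\BT{d_i}-\BT{M_iv}\big).
\end{equation}
Multiplying by $p_i$, using \eqref{eq:alpha}, and summing over $i$ gives
\[
\bE\big[\BT{v^+}\big]-\BT{v}\le
\frac{\BT{d}}{\beta^M_{\min}\BF{M}}-\frac{\BT{Mv}}{\beta^M_{\max}\BF{M}}.
\]
Finally, $\|Mv\|\ge\sigma_{\min}(M)\|v\|$ because $v\in\Rc(M^T)$.
\end{proof}

Taking $d=0$ and $v\neq0$ in \eqref{eq:step} shows that $\rho_M\ge0$, so
$\rho_M\in[0,1)$.

\section{The extended randomized multiple row method}\label{sec:ermr}
\subsection{The method}
Fix a partition $\{\mathcal I_i\}_{i=1}^s$ of $[m]$ for the rows of $A$ and a
partition $\{\mathcal J_j\}_{j=1}^t$ of $[n]$ for the rows of $A^T$.

\begin{algo}[ERMR for \eqref{eq:system}]\label{alg:ermr}
Given $x^{(0)}$ and $y^{(0)}$, repeat for $k=0,1,2,\dots$, drawing all blocks
independently:
\begin{enumerate}
\item obtain $y^{(k+1)}$ from $y^{(k)}$ by one RMR step for $A^Ty=0$;
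\item obtain $x^{(k+1)}$ from $x^{(k)}$ by one RMR step for $Ax=b-y^{(k+1)}$.
\end{enumerate}
\end{algo}

This is Algorithm 3 of \cite{WLWZ}, whose vectors $\zeta_k$ and $\eta_k$ are the
two block residuals padded with zeros. The constants of that paper are
\[
\rho_1=\rho_A,\qquad \rho_2=\rho_{A^T},\qquad
\rho=\max\{\rho_1,\rho_2\},\qquad \beta^I_{\min}=\beta^A_{\min}.
\]

\subsection{Convergence analysis}
The inequality between the outer terms of \eqref{eq:main} below is
\cite[Theorem 3.1]{WLWZ}.

\begin{theorem}\label{thm:main}
Let the system \eqref{eq:system} be consistent or not, and suppose that
$\rho_1\ne\rho_2$. If Algorithm~\ref{alg:ermr} starts from $x^{(0)}\in\Rc(A^T)$
and $y^{(0)}\in b+\Rc(A)$, then for every $k\ge0$,
\begin{equation}\label{eq:main}
\bE\big[\BT{x^{(k)}-x^\ast}\big]
\le\rho_1^k\BT{x^{(0)}-x^\ast}+\gamma\,\frac{\rho_1^k-\rho_2^k}{\rho_1-\rho_2}
\le\omega\rho^k,
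\end{equation}
where
\[
\gamma=\frac{\rho_2\BT{y^{(0)}-b_N}}{\beta^I_{\min}\BF{A}},\qquad
\omega=\BT{x^{(0)}-x^\ast}
+\frac{s}{|\rho_1-\rho_2|}\,\frac{\BT{y^{(0)}-b_N}}{\beta^I_{\min}\BF{A}}.
\]
\end{theorem}

\begin{proof}
Put $z^{(k)}=y^{(k)}-b_N$ and $e^{(k)}=x^{(k)}-x^\ast$, so that
$z^{(0)}\in\Rc(A)$ and $e^{(0)}\in\Rc(A^T)$. The residuals in
Algorithm~\ref{alg:ermr} are
\[
-A^Ty^{(k)}=-A^Tz^{(k)}\qquad\text{and}\qquad
b-y^{(k+1)}-Ax^{(k)}=-z^{(k+1)}-Ae^{(k)}.
\]
Thus the errors themselves make RMR steps, for $A^Tz=0$ and for $Ae=-z^{(k+1)}$,
respectively. We apply Theorem~\ref{thm:step} to each step in turn, conditionally
on the earlier draws. With $(M,d)=(A^T,0)$, it gives $z^{(k)}\in\Rc(A)$ and
$\bE[\BT{z^{(k)}}]\le\rho_2^k\BT{z^{(0)}}$ for all $k$. With
$(M,d)=(A,-z^{(k+1)})$, it then gives $e^{(k+1)}\in\Rc(A^T)$ and
\begin{equation}\label{eq:rec}
\bE\big[\BT{e^{(k+1)}}\big]\le\rho_1\,\bE\big[\BT{e^{(k)}}\big]+\gamma\rho_2^k.
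\end{equation}
The middle term of \eqref{eq:main} equals $\BT{e^{(0)}}$ at $k=0$ and satisfies
this recurrence with equality, so the first inequality follows by induction. The
second holds because $\rho_1^k\le\rho^k$, $|\rho_1^k-\rho_2^k|\le\rho^k$, and
$\rho_2\le1\le s$.
\end{proof}

\begin{remark}
The last line shows that the factor $s$ in $\omega$ can be replaced by $\rho_2$.
If $\rho_1=\rho_2$, then \eqref{eq:rec} still holds and yields the first
inequality of \eqref{eq:main} for $k\ge1$, with $k\rho^{k-1}$ in place of the
quotient.
\end{remark}

\subsection{Relation to earlier analyses}
The next three remarks record what is borrowed and what has been removed.

\begin{remark}
For blocks of one row, \eqref{eq:step} is the one-step estimate for noisy systems
of Zouzias and Freris \cite{ZF}, which refines that of Needell \cite{Needell}. In
that case \eqref{eq:squares} is the energy-conservation relation of adaptive
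filtering \cite{Sayed}. As we recall it, the proof in the appendix of \cite{ZHSX}
also expands the squared error directly, in a relaxed form of \eqref{eq:squares}.
We therefore claim no novelty for this identity. Recurrences like \eqref{eq:rec}
occur in \cite{Du,DSS,WLWZ}. Our contribution is the reduction of the whole
theorem to two uses of \eqref{eq:step}.
\end{remark}

\begin{remark}\label{rem:gap}
Compared with \cite{WLWZ}, the proof has no auxiliary iterate, no orthogonal
splitting, no Cauchy--Schwarz inequality, no separate argument for $y^{(k)}$, and
no case distinction on the order of $\rho_1$ and $\rho_2$. It also closes a gap.
The original proof introduces
\[
\widetilde x^{(k+1)}=x^{(k)}-\frac{\eta_k^TAe^{(k)}}{\BT{A^T\eta_k}}A^T\eta_k
\]
and asserts in \cite[(3.8)]{WLWZ} that
\begin{equation}\label{eq:false}
\bE\big[\BT{\widetilde x^{(k+1)}-x^\ast}\big]\le\rho_1\,\bE\big[\BT{e^{(k)}}\big].
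\end{equation}
This needs a lower bound on $|\eta_k^TAe^{(k)}|$, whereas the Cauchy--Schwarz
inequality used there supplies an upper bound. Example~\ref{ex:1} shows that
\eqref{eq:false} can fail.
\end{remark}

\begin{remark}
The analysis in \cite[Section 3]{ZHSX} imports one lemma to show that the step
sizes are defined and another to show that two expected sketching matrices are
positive definite. Its rates are expressed through these matrices. Its
counterpart for consistent systems, such as $A^Ty=0$, is a theorem of its own
\cite[Theorem 3.3]{ZHSX0}, proved by splitting the sample space according to
whether the sketched residual vanishes. Here \eqref{eq:alpha} takes the place of
both lemmas. It holds for vanishing residuals too, so no splitting occurs, and
the consistent case is just $d=0$. We do not treat the general sketches and
relaxation parameters that \cite{ZHSX} covers.

For ERMR with nonzero blocks, \cite[Corollary 3.5 and Remark 3.7]{ZHSX} state that
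\begin{equation}\label{eq:zeng}
\bE\big[\BT{e^{(k)}}\big]\le\max\{\rho_x,\rho_z\}^k
\left(\BT{e^{(0)}}+\frac{c\,\BT{z^{(0)}}}{\max\{|1-\rho_x/\rho_z|,\,1/k\}}\right).
\end{equation}
Here, with $A_i$ denoting the row blocks of $A$,
\[
c=\max_i\frac{p_i}{\sigma_{\max}^2(A_i)}\cdot
\max_i\frac{\sigma_{\max}^2(A_i)}{\sigma_{\min}^2(A_i)},\qquad
\rho_x=1-\sigma_{\min}^2(H^{1/2}A)\le\rho_1,
\]
the matrix $H$ is diagonal with entries $p_i/\sigma_{\max}^2(A_i)$ on
$\mathcal I_i$, and $\rho_z\le\rho_2$ is defined likewise from $A^T$. Our proof
gives these rates as well if one keeps $\alpha_i\ge\sigma_{\max}^{-2}(M_i)$ block
by block when summing \eqref{eq:squares}. Our coefficient
$1/(\beta^I_{\min}\BF{A})=\max_ip_i/\sigma_{\min}^2(A_i)$ never exceeds $c$, and
Example~\ref{ex:2} shows that \eqref{eq:zeng} as stated does not imply
\eqref{eq:goal}.
\end{remark}

\section{Examples}\label{sec:ex}
Both examples can be checked by hand.

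\begin{example}\label{ex:1}
Take
\[
A=\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix},\qquad
b=\begin{pmatrix}1\\1\\1\end{pmatrix},\qquad
s=1,\quad t=2,\quad x^{(0)}=0,\quad y^{(0)}=b.
\]
\end{example}

Here $x^\ast=(1,1)^T$, $b_N=(0,0,1)^T$, $\rho_1=0$, $\rho_2=1/2$, and $\gamma=1$.
Each iteration sets one of the first two entries of $y$, chosen uniformly, to
zero, and then returns $x^{(k)}=x^\ast-(y^{(k)}_1,y^{(k)}_2)^T$. Hence
$\bE[\BT{e^{(k)}}]=2^{1-k}$, and the first inequality of \eqref{eq:main} is an
equality for every $k$. Moreover, $\widetilde x^{(1)}$ is $(1,0)^T$ or $(0,1)^T$,
so at $k=0$ the left side of \eqref{eq:false} is $1$ and the right side is $0$.

\begin{example}\label{ex:2}
For $n\ge3$, let $A$ have the two row blocks
\[
A_1=I_n,\qquad
A_2=\begin{pmatrix}1&0&0&\cdots&0\\0&n^{-1/2}&0&\cdots&0\end{pmatrix},
\]
and take $t=1$, $x^{(0)}=x^\ast$, $\|y^{(0)}-b_N\|=1$, and $k=1$.
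\end{example}

Now $\BF{A}=n+1+1/n$, $\beta^I_{\min}=1/(n+1)$, $\rho_2=\rho_z=1/2$,
$\rho_x=p_2<1/2$, and $c=n^2/\BF{A}$. As $n\to\infty$, we have $\rho_1\to1$ and
$\omega\rho\to4$, while the right side of \eqref{eq:zeng} equals $c/2$ and grows
like $n/2$.

\section{Conclusions}\label{sec:concl}
The two error sequences of ERMR evolve by the same randomized step, and that step
changes the squared norm by a multiple of a difference of two squares. Averaging
this identity once and using the result twice proves the convergence theorem of
Wu, Liu, Wang, and Zuo in full. The bound obtained has no factor $s$, extends to
equal rates, and is attained.

\section{Appendix}
For completeness, we prove the textbook fact used in Theorem~\ref{thm:step},
where it is applied with $B=M_i$ and with $B=M^T$.

\begin{lemma}\label{lem:svd}
If $B\ne0$ and $u\in\Rc(B)$, then
$\sigma_{\min}(B)\|u\|\le\|B^Tu\|\le\sigma_{\max}(B)\|u\|$.
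\end{lemma}

\begin{proof}
Write $u=\sum_\ell c_\ell u_\ell$, where the $u_\ell$ are orthonormal left
singular vectors for the nonzero singular values $\sigma_\ell$ of $B$. Then
$\BT{u}=\sum_\ell c_\ell^2$ and $\BT{B^Tu}=\sum_\ell\sigma_\ell^2c_\ell^2$.
\end{proof}

\end{document}
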